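# Submodular Clustering Beyond the Nearest Center

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-service problem of Backurs and Har-Peled, one places $k$ centers in $\mathbb R^d$, and each client is served by its nearest center. We ask whether approximation schemes survive when a client benefits from *all* the centers. Each client now has its own submodular utility, which depends only on its distances to the centers and does not drop when a center moves closer. For fixed $d$, we give a deterministic polynomial-time approximation scheme when the utilities satisfy gross substitutes, with no bound on the number of centers that a client uses. This covers unreliable centers, concave coverage by balls, and clients with many demands that need distinct centers. The scheme also works in planar and minor-free graphs. For arbitrary submodular utilities, local search can fail even on a line, and we give a quasi-polynomial-time approximation scheme in $\mathbb R^d$.

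## 1. Introduction

Center-based clustering usually assigns every point to its nearest center and ignores the others. Backurs and Har-Peled [BH20] studied the maximization form of this model, in which a client receives service $\varphi(r)$ if its nearest center is at distance $r$. They proved that, in fixed dimension, local search is a polynomial-time approximation scheme (PTAS) for every non-increasing $\varphi$.

Their proof uses both submodularity and the Voronoi diagram of the centers. The latter is relevant only because of the nearest-center rule. We ask whether this rule is needed: *do diminishing returns and a preference for closer centers already give an approximation scheme in low dimensions?*

**Service from many centers.** Suppose a client has several demands, each with its own non-increasing service function, and distinct demands need distinct centers. Its *assignment utility* is the value of the best matching of demands to centers. A special case is
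$$\sum_j w_j\,\varphi(r_j),\qquad w_1\ge w_2\ge\cdots\ge 0,$$
where $r_j$ is the distance to the $j$th nearest center. With $w_j=(1-\pi)\pi^{j-1}$, this is the expected service when centers fail independently with probability $\pi$ (see [Das83]). With a threshold function $\varphi$, it is an arbitrary non-decreasing concave function of the number of centers in a ball. Such ordered sums also appear in committee selection [SFL16].

Assignment utilities satisfy *gross substitutes* [KC82], a standard strengthening of submodularity. A client might instead pool the signals of all centers and receive $g(\sum_j\varphi(r_j))$, with $g$ concave and non-decreasing. This utility is submodular, but in general it violates gross substitutes.

**Formal problem statement: joint $k$-service.** The input is a collection $P$ of $n$ clients in $\mathbb R^d$ and an integer $k$. Each client $p$ has a utility $u_p(C)$ that is a non-decreasing function of the numbers of centers in some given balls around $p$. The task is to choose a multiset $C$ of $k$ points maximizing $\sum_p u_p(C)$. In particular, centers may coincide. Let $N$ be $k$ plus the total number of balls.

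**Our results.** For fixed $d$, we prove the following.

1. If the utilities satisfy gross substitutes, a $(1-\varepsilon)$-approximation can be computed in $N^{(2/\varepsilon)^{O(1/\varepsilon)}}$ time. There is also a PTAS in graphs excluding a fixed minor (Theorem 5.4).
2. For all submodular utilities, a $(1-\varepsilon)$-approximation can be computed in quasi-polynomial time. Without submodularity, the same algorithm reaches the optimal value using at most $(1+\varepsilon)k$ centers (Theorem 6.2).

For nearest-center service in $\mathbb R^d$, the running time of [BH20] is better than ours. The gain here is in the class of objectives.

**Related work.** The greedy algorithm gives a $(1-1/e)$-approximation for all submodular utilities [NWF78]. Without geometry, this is tight even for coverage [Fei98]. Barman et al. [BFF21] determined the tight ratios for concave coverage in general set systems, such as $0.7965\ldots$ for $w_j=1/j$. We know of no earlier approximation scheme for either of our two classes, even in the plane.

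For geometric coverage where each client counts once, Chaplick et al. [CDRS18] gave local search schemes. Bhore et al. [BCM26] recently beat $1-1/e$ for further families of objects. They also showed that coverage by prescribed unit balls in $\mathbb R^3$ is APX-hard, so free placement of centers is essential when $d\ge3$. On a line, Alimi et al. [AMPR26] gave a PTAS for choosing intervals when each point has a non-decreasing reward for the number of intervals covering it.

Backurs and Har-Peled asked about $k$-service in planar graphs. Theorem 5.4 answers this, although the nearest-center case is already within reach of the tools of Cohen-Addad et al. [CKM19].

**Guarded divisions.** As in [BH20, CDRS18, CKM19], we divide the union of a local and an optimal solution into batches of constant size. Each batch has a few extra centers, its *guards*, which go back to Bhattiprolu and Har-Peled [BH16]. In the earlier analyses, the guards ensure that only one batch exchange can hurt a given client. Here a client can be hurt by every exchange, and most of our work goes into bounding this damage.

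We sort the centers by distance from the client and treat three ranges of ranks. Guards handle the first few ranks. The middle ranks are made negligible by averaging, in the spirit of shifting [HM85]. On the remaining ranks, the exchanges together simulate a small step from the local solution towards the optimum, and concavity shows that this step is profitable. Gross substitutes lets us add the near and far contributions.

To control the kinks of the utilities, we run local search on a smoothed objective. Searching with a modified objective is known as non-oblivious local search, see [FW14]. Small and large demands are also treated separately in work on geometric multicover [CCH12, RR22]. The quasi-polynomial algorithm follows the paradigm of guessing a separator [AW13].

**Paper organization.** Section 2 has the definitions and tools. Sections 3 and 4 describe the smoothed objective and the local search, which Section 5 analyzes. Section 6 treats general utilities. The separators and divisions are constructed in Appendix A.

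## 2. Preliminaries

**Notations.** All multisets are finite. Sums, differences and integer multiples of multisets act on multiplicities, and $|X\cap B|$ counts with multiplicity. When partitioning a multiset, we regard copies of a point as distinct elements. We write $u(Y\mid X)=u(X+Y)-u(X)$. Hidden constants may depend on $d$, or on the excluded minor.

Two more notations refer to a client $p$, which will be clear from the context.

- $X[j]$ consists of the $j$ elements of $X$ nearest to $p$, with ties broken in a fixed way. If $|X|<j$, then $X[j]=X$.
- $X\succeq Y$ means that $|X\cap B|\ge|Y\cap B|$ for every closed ball $B$ centered at $p$. Equivalently, $Y$ can be injected into $X$ without increasing any distance to $p$.

Note that $X[j]\succeq Y$ whenever $Y\subseteq X$ and $|Y|\le j$.

### 2.1. Utilities and problem statement

Each client $p$ has a finite nonempty family $\mathcal B_p$ of closed balls centered at $p$. It also has a function $g_p:\mathbb N^{\mathcal B_p}\to\mathbb R$, non-decreasing in each coordinate, with $g_p(0)=0$. We work in the real RAM with an oracle for $g_p$. Set
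$$u_p(C)=g_p\bigl((|C\cap B|)_{B\in\mathcal B_p}\bigr),\qquad f(C)=\sum_{p\in P}u_p(C),\qquad \mathrm{opt}=\max_{|C|=k}f(C).$$
Call a function $u$ *radial* (about $p$) if $u(\emptyset)=0$, and $X\succeq Y$ implies $u(X)\ge u(Y)$. Each $u_p$ is radial.

Pick one point in every face of the arrangement of the input balls. This gives, in $N^{O(d)}$ time, a set $F$ of *sites* such that every point of $\mathbb R^d$ lies in the same input balls as some site. We may thus restrict the centers to $F$.

In the graph version, the space is the vertex set of a connected graph with positive edge lengths, under shortest-path distance. The set $F$ of permitted vertices is part of the input.

**Remark 2.1.** Assignment utilities with continuous service functions reduce to this model, provided the functions can be inverted as in [BH20]. Let $\varphi_{\max}\le\mathrm{opt}$ be the largest value of any service function. Round all values down to powers of $1+\varepsilon$, and round those below $\varepsilon\varphi_{\max}/(nk)$ to zero. This loses $O(\varepsilon)\,\mathrm{opt}$, and leaves $O(\varepsilon^{-1}\log(nk/\varepsilon))$ radii per function. Radii can be capped at the diameter of $P$, since projecting a center onto the convex hull of $P$ increases no distance to a client.

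### 2.2. Submodularity and gross substitutes

A function $u$ on multisets is *submodular* if $u(x\mid X)\ge u(x\mid Y)$ for all points $x$ and all $X\subseteq Y$. The next observation is standard, and is also used in [BH20].

**Lemma 2.2.** *Let $u$ be submodular with $u(\emptyset)=0$, and let $|C|\ge k$. Repeatedly deleting the element whose deletion costs least yields $C'\subseteq C$ with $|C'|=k$ and $u(C')\ge (k/|C|)\,u(C)$.*

*Proof.* By submodularity, the deletion costs of the elements of a multiset $X$ sum to at most $u(X)$. So a step from size $s$ to size $s-1$ keeps at least an $(s-1)/s$ fraction of the value. These factors telescope. ∎

**Definition 2.3.** A function $u$ satisfies *gross substitutes* (is *GS*) if the following holds whenever a point $x$ has larger multiplicity in $X$ than in $Y$. Either
$$u(X)+u(Y)\le u(X-x)+u(Y+x),$$
or there is a point $y$, with larger multiplicity in $Y$ than in $X$, such that
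$$u(X)+u(Y)\le u(X-x+y)+u(Y+x-y).$$

This is the exchange axiom of $M^\natural$-concavity [Mur03]. Its equivalence with the definition by prices is due to Fujishige and Yang [FY03]. Assignment utilities are a standard example. A GS function is submodular: for $X\subseteq Y$, apply the axiom to $Y+x$ and $X$.

We use two published results, stated together.

**Fact 2.4** ([Mur03, Chapter 6], [Pae17]). *If $u_1,\dots,u_J$ are GS, then so is their convolution*
$$X\mapsto\max\Bigl\{\sum_t u_t(X_t) : X_1+\dots+X_J=X\Bigr\}.$$
*Given value oracles, it can be evaluated deterministically in time polynomial in $J$ and $|X|$.*

The next lemma is a known concavity property of GS functions [Mur03]. We include its short proof.

**Lemma 2.5.** *If $u$ is GS and $X_1+\dots+X_m=mV$, then $\sum_t u(X_t)\le m\,u(V)$.*

*Proof.* Among the decompositions of $mV$ into $m$ parts that maximize the total value, take one minimizing the sum of all squared multiplicities. Suppose the multiplicities of a point $x$ in two parts differ by at least two, and apply Definition 2.3 to these parts. The value does not drop. Moving $x$ strictly lowers the sum of squares, and moving $y$ does not raise it. This is a contradiction.

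So the multiplicities of each point in the parts differ by at most one. Their average is an integer, and hence every part equals $V$. ∎

The following lemma says that a few centers cannot cancel the contribution of many distant ones. It is related to the law of aggregate demand [HM05].

**Lemma 2.6.** *Let $u$ be radial and GS. For all multisets $Y$ and $D\subseteq X$,*
$$u(Y+X-D)\ \ge\ u(Y)+u(X)-u\bigl(X[\,|Y|+|D|\,]\bigr).$$

*Proof.* Let $A\vee Y$ be the multiset taking the larger of the two multiplicities at each point. We first show that, for all $A$ and all $j\ge|Y|$,
$$u(A)+u(Y)\le u(A\vee Y)+u(A[j]).\tag{2.1}$$
Use induction on $|A\vee Y|-|A|$. If $Y\subseteq A$, then (2.1) follows from $A[j]\succeq Y$.

Otherwise, let $V=A\vee Y$, and pick $y$ with larger multiplicity in $Y$ than in $A$. Apply Definition 2.3 to the multisets $Y$ and $V-y$ and the point $y$. Together with monotonicity, it gives
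$$u(Y)+u(V-y)\le u(Y')+u(V).$$
Here either $Y'=Y-y$, or $Y'=Y-y+x$ for a point $x$ with larger multiplicity in $A$ than in $Y$. In both cases $|Y'|\le j$ and $A\vee Y'=V-y$. By induction, $u(A)+u(Y')\le u(V-y)+u(A[j])$. Adding the two inequalities proves (2.1).

Now take $A=X-D$, $j=|Y|$ and $S=A[j]$. By (2.1) and monotonicity, and then by submodularity,
$$u(Y+X-D)-u(Y)\ \ge\ u(X-D)-u(S)\ \ge\ u(X)-u(S+D).$$
Finally, $X[\,j+|D|\,]\succeq S+D$. ∎

### 2.3. Separators and guarded divisions

Both algorithms rest on the following separator. It is a variant of the constructions in [Cha03, BH16].

**Lemma 2.7.** *Let $\beta=1/(2\cdot13^d)$. Let $X$ be a multiset of $s\ge2$ points in $\mathbb R^d$, and let $q\ge1$ be an integer. There are a closed ball $D$, a set $Q$ of $O(q^d)$ points, and a partition $X=X_0+X_1+X_2$, such that:*

1. *$|X_0|\le s/q$, and $|X_1|,|X_2|\ge\beta s$.*
2. *$X_1$ lies in $D$, and every closed ball meeting both $D$ and $X_2$ contains a point of $Q$.*
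3. *The pair $(D,Q)$ is determined by $q$, two points of $X$, and an integer in $[0,q)$.*

The guards in a Voronoi division can replace a client's nearest center. We need guards that can replace $R$ centers at once.

**Definition 2.8.** An *$R$-guarded division* of a multiset $W$ is a partition into *batches* $W_i$, each with a multiset $Z_i$ of *guards*, with the following property. Every point $p$ of the space has a *home* index $h$ such that, as seen from $p$,
$$Z_h\succeq (W-W_h)[R]\qquad\text{and}\qquad Z_i\succeq W_i[R]\quad\text{for all } i\ne h.$$
The batches other than $W_h$ are *foreign* to $p$.

**Theorem 2.9.** *Let $L$ and $O$ be multisets of $k$ points each, and let $R,T\ge1$ be integers. Then $L+O$ has an $R$-guarded division into at most $k$ batches $W_i=L_i+O_i$, where $\sum_iL_i=L$ and $\sum_iO_i=O$, such that:*

1. *$|W_i|+|Z_i|\le M(R)$ for all $i$.*
2. *The excesses $e_i=\max\{0,\,|O_i|+|Z_i|-|L_i|\}$ sum to at most $k/T$.*

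*In $\mathbb R^d$, one can take $M(R)=cT^{d+2}R$. In a graph excluding a fixed minor, one can take $M(R)=cT^3R^3$, and all guards are copies of points of $L+O$. Here $c$ is a positive integer depending only on $d$, or on the minor.*

Lemma 2.7 and Theorem 2.9 are proved in Appendix A.

## 3. Smoothing the objective

In Sections 3–5, all utilities are GS. Set $T=\lceil 11/\varepsilon\rceil$ and $J=T^2$.

Consider the utility $\min\{t,|C\cap B|\}$ when $B$ holds exactly $t$ centers. An exchange that removes centers from $B$ is charged in full, while one that adds centers earns nothing. Such gains and losses do not cancel. We avoid this by averaging over slightly different *strengths* of the centers.

For a client $p$, let $J$ clones of $p$ share the centers:
$$U_p(X)=\frac1J\max\Bigl\{\sum_{t=1}^J u_p(X_t): X_1+\dots+X_J=X\Bigr\}.$$
By Fact 2.4, $U_p$ is GS and can be evaluated in polynomial time. It is radial, since an injection witnessing $X\succeq Y$ transfers any partition of $Y$ to $X$. One can think of $U_p(mC)$ as the utility of $C$ when every center has strength $m/J$. Define
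$$\psi_p(C)=\frac1T\sum_{m=J-T+1}^{J}U_p(mC),\qquad \Psi(C)=\sum_{p\in P}\psi_p(C).$$

**Lemma 3.1.** *For $m\le J$, we have $(m/J)\,u_p(C)\le U_p(mC)\le u_p(C)$. The function $\Psi$ is monotone and submodular, and $(1-1/T)f\le\Psi\le f$.*

*Proof.* For the lower bound, give a copy of $C$ to each of $m$ clones. For the upper bound, $U_p(mC)\le U_p(JC)\le u_p(C)$ by Lemma 2.5. Each map $C\mapsto U_p(mC)$ is monotone and submodular because $U_p$ is. Now average over $m$ and sum over $p$. ∎

## 4. The local search algorithm

With $M(\cdot)$ as in Theorem 2.9, define
$$R_0=1,\qquad R_{j+1}=1024\,J^6M(R_j),\qquad \xi=R_T.$$
The algorithm starts with the best solution, measured by $f$, that puts all $k$ centers at one site. An *exchange* replaces at most $\xi$ centers by the same number of sites. While some exchange raises $\Psi$ to more than $1+1/(kT)$ times its current value, the algorithm performs one. It then returns the current solution.

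**Running time analysis.** For each client, $k$ copies of its nearest site are at least as good as any solution. So the initial solution has $f\ge\mathrm{opt}/n$. By Lemma 3.1, there are $O(kT\log(2n))$ rounds. Each round evaluates $\Psi$ on $(k|F|)^{O(\xi)}$ multisets.

In $\mathbb R^d$ we have $\xi=T^{O(T)}$, and the running time is $N^{(2/\varepsilon)^{O(1/\varepsilon)}}$. In minor-free graphs $\xi=2^{2^{O(T)}}$, so the running time is polynomial for fixed $\varepsilon$.

## 5. Correctness of the local search algorithm

### 5.1. Notations

Let $L$ be the output, and let $O$ be optimal for $f$. We first choose a range of ranks that contributes little. For $0\le j<T$, let
$$\mu_{p,j}(X)=\psi_p(X[R_{j+1}])-\psi_p(X[R_j]).$$
The sum of these over $j$ is at most $\psi_p(X)\le u_p(X)$. So some $j$ satisfies
$$\sum_{p\in P}\bigl(\mu_{p,j}(O)+2\mu_{p,j}(L)\bigr)\le 3\,\mathrm{opt}/T.\tag{5.1}$$
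Fix this $j$, and write
$$\mu_p=\mu_{p,j},\qquad R=R_j,\qquad M=M(R),\qquad K=512\,J^6M.$$
Thus $R\le M\le\xi$ and $R_{j+1}=2K$. Take the $R$-guarded division of $L+O$ given by Theorem 2.9, and let
$$C_i=L-L_i+O_i+Z_i.$$
We bound $\sum_i(\Psi(C_i)-\Psi(L))$ from below and from above.

### 5.2. Far centers can be split evenly

**Lemma 5.1.** *Let a finite sequence be partitioned into batches of size at most $M$, and let $1\le q\le J+1$. The batches can be colored with $q$ colors so that, in every prefix of length $\ell\ge K$, the fraction of elements of each color is within $1/(4J^2)$ of $1/q$.*

*Proof.* Let $\eta=1/(8J^2)$, so that $K=M/\eta^3$. Color the batches independently and uniformly. In a prefix of length $\ell=aM$, the count of one color is a sum of independent variables whose squared ranges sum to at most $M\ell$. By Hoeffding's inequality, it deviates from $\ell/q$ by more than $\eta\ell$ with probability at most $2e^{-2\eta^2a}$.

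Summing over all colors and all integers $a\ge\eta^{-3}$ gives at most
$$\frac{2q\,e^{-2/\eta}}{1-e^{-2\eta^2}}\le 2\eta^{-3}e^{-2/\eta}<1.$$
So some coloring has none of these deviations. For any other $\ell\ge K$, rounding $\ell$ down to a multiple of $M$ changes the deviation by at most $M\le\eta\ell$. ∎

### 5.3. The exchanges together recover the gap

**Lemma 5.2.** *For every client $p$,*
$$\sum_i\bigl(\psi_p(C_i)-\psi_p(L)\bigr)\ \ge\ \psi_p(O)-\psi_p(L)-\mu_p(O)-2\mu_p(L)-\frac2T\bigl(u_p(L)+u_p(O)\bigr).$$

*Proof.* Let $h$ be the home index of $p$. Write $U=U_p$ and $\sigma=u_p(L)+u_p(O)$, and let
$$L'=L-L[R],\qquad O'=O-O[K].$$
For $m\ge1$, define
$$G_m=U(O'\mid mL),\qquad H_m=U(mL)-U(mL-L').$$
These are the gain from adding one copy of $O'$ to $mL$, and the loss from removing one copy of $L'$.

Fix $m\in\{J-T+1,\dots,J\}$. Write $v(X)=U(mX)$ and $\mathrm{mid}(X)=v(X[2K])-v(X[R])$. Applying Lemma 2.6 to $U$ and $m$-fold multiples shows that its conclusion also holds for $v$.

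*The home batch.* Since $Z_h\succeq(O-O_h)[R]$, we have $O_h+Z_h\succeq O[R]$. Hence $C_h\succeq O[R]+L-L_h$. As $R+|L_h|\le2K$, Lemma 2.6 gives
$$v(C_h)-v(L)\ \ge\ v(O[R])-v(L[2K]).\tag{5.2}$$

*The foreign batches.* For $i\ne h$, let $L_i'$ consist of the elements of $L_i$ outside $L[R]$. The rest of $L_i$ has at most $R$ elements, so $Z_i\succeq L_i-L_i'$. Therefore $C_i\succeq L-L_i'+O_i$. By submodularity,
$$v(C_i)-v(L)\ \ge\ v(O_i\mid L)-\mathrm{loss}(L_i'),\qquad\text{where }\ \mathrm{loss}(A)=v(L)-v(L-A).\tag{5.3}$$
Submodularity also implies that $v(\,\cdot\mid L)$ is subadditive, and that $\mathrm{loss}$ is superadditive on disjoint parts of $L$. Merging batches can thus only lower the total gain and raise the total loss.

*Their gains.* Apply Lemma 5.1 with $m-1$ colors to $O$, sorted by distance from $p$. Let $O^c$ be the union of the foreign $O_i$ of color $c$. Note that $\frac1{m-1}-\frac1{4J^2}\ge\frac1m$. So among the first $\ell\ge K$ elements of $O$, at least
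$$\ell/m-M\ \ge\ (\ell-K)/m$$
belong to $O^c$. This means that $mO^c\succeq O'$. Hence
$$\sum_{i\ne h}v(O_i\mid L)\ \ge\ \sum_c U(mO^c\mid mL)\ \ge\ (m-1)G_m.\tag{5.4}$$

*Their losses.* Apply Lemma 5.1 with $m+1$ colors to $L$, sorted by distance from $p$. Let $L^c$ be the union of the foreign $L_i'$ of color $c$. Let $A^c$ consist of the elements of $L^c$ whose rank in $L$ exceeds $K$. Note that $\frac1{m+1}+\frac1{4J^2}\le\frac1m-\frac1{4J^2}$. So among the first $\ell\ge K$ elements of $L$, at most
$$\ell/m-\ell/(4J^2)\ \le\ (\ell-R)/m$$
belong to $A^c$. Shorter prefixes contain no element of $A^c$. It follows that $mL-mA^c\succeq mL-L'$, and so $\mathrm{loss}(A^c)\le H_m$.

After deleting $A^c$ from $L$, delete the rest of $L^c$ from farthest to nearest. When the element of rank $\ell$ is deleted, all of $L[\ell-1]$ is still present. This deletion therefore costs at most $v(L[\ell])-v(L[\ell-1])$. The ranks involved lie in $(R,K]$, and each occurs for at most one color. Thus
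$$\sum_{i\ne h}\mathrm{loss}(L_i')\ \le\ \sum_c\mathrm{loss}(L^c)\ \le\ (m+1)H_m+\mathrm{mid}(L).\tag{5.5}$$

*Comparing gains with losses.* The multiset $mL-L'+O'$ is the average of $m-1$ copies of $mL$ and one copy of $m(L[R]+O')$. By Lemma 2.5,
$$m\,U(mL-L'+O')\ \ge\ (m-1)\,v(L)+v(L[R]+O').$$
On the other hand, $mL-L'\supseteq(m-1)L$. So submodularity gives
$$U(mL-L'+O')\le v(L)-H_m+G_{m-1}.$$
Combining the two,
$$mG_{m-1}\ \ge\ mH_m+v(L[R]+O')-v(L).\tag{5.6}$$

Again by submodularity,
$$mH_m\le m\,U\bigl(L\mid(m-1)L\bigr)\le v(L)\le\sigma.\tag{5.7}$$
The right side of (5.6) is therefore at most $v(L[R]+O')\le v(L)+v(O)\le\sigma$. So (5.6) remains true when its left side is replaced by
$$\gamma_m=\min\{mG_{m-1},\sigma\}.$$
Lemma 2.6 gives $v(L[R]+O')\ge v(L[R])+v(O)-v(O[2K])$. Hence
$$-mH_m\ \ge\ v(O)-v(L)+v(L[R])-v(O[2K])-\gamma_m.\tag{5.8}$$

*Adding up.* Inequalities (5.2)–(5.5) and (5.8) give
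$$\sum_i\bigl(v(C_i)-v(L)\bigr)\ \ge\ v(O)-v(L)-\mathrm{mid}(O)-2\,\mathrm{mid}(L)+E_m,\tag{5.9}$$
where $E_m=(m-1)G_m-\gamma_m-H_m$. We have
$$(m-1)G_m\ \ge\ \frac{m-1}{m+1}\,\gamma_{m+1}\ \ge\ \gamma_{m+1}-\frac{2\sigma}{m}.$$
Using (5.7) and $m\ge3T$, we get
$$E_m\ \ge\ \gamma_{m+1}-\gamma_m-3\sigma/m\ \ge\ \gamma_{m+1}-\gamma_m-\sigma/T.$$
Finally, average (5.9) over the $T$ values of $m$. This turns $v$ into $\psi_p$ and $\mathrm{mid}$ into $\mu_p$. The terms $\gamma_m$ lie in $[0,\sigma]$ and telescope, so the average of $E_m$ is at least $-2\sigma/T$. ∎

### 5.4. If no exchange helps, then the gap is small

**Lemma 5.3.** *We have $f(L)\ge(1-\varepsilon)\,\mathrm{opt}$.*

*Proof.* Sum Lemma 5.2 over all clients, and use (5.1):
$$\sum_i\bigl(\Psi(C_i)-\Psi(L)\bigr)\ \ge\ \Psi(O)-\Psi(L)-7\,\mathrm{opt}/T.$$

Next, we turn each $C_i$ into a legal exchange. In $\mathbb R^d$, move every guard to a site lying in the same input balls, which does not change $\Psi$. In a graph, the guards are already at sites. If $|C_i|<k$, add arbitrary sites until there are $k$ centers. If $|C_i|>k$, delete $e_i$ centers by applying Lemma 2.2 to $\Psi$.

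The result differs from $L$ in at most $M\le\xi$ centers, and has value at least $\Psi(C_i)/(1+e_i/k)$. The algorithm rejected it, so
$$\Psi(C_i)\le\Bigl(1+\frac{e_i}k\Bigr)\Bigl(1+\frac1{kT}\Bigr)\Psi(L).$$
There are at most $k$ batches, and $\sum_ie_i\le k/T$. It follows that $\sum_i(\Psi(C_i)-\Psi(L))\le3\,\mathrm{opt}/T$. Comparing the two bounds, and using Lemma 3.1,
$$f(L)\ \ge\ \Psi(L)\ \ge\ \Psi(O)-10\,\mathrm{opt}/T\ \ge\ (1-11/T)\,\mathrm{opt}.\qquad∎$$

### 5.5. The result

**Theorem 5.4.** *Fix $d$, and let $\varepsilon\in(0,1)$. Given an instance of joint $k$-service in $\mathbb R^d$ with gross substitutes utilities, one can deterministically compute $k$ centers of value at least $(1-\varepsilon)\,\mathrm{opt}$ in $N^{(2/\varepsilon)^{O(1/\varepsilon)}}$ time.*

*For fixed $\varepsilon$, the same guarantee is achieved in polynomial time in graphs excluding a fixed minor, with any set of permitted sites.*

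## 6. General utilities

### 6.1. Pooled signals defeat local search

Let $k$ be even, and place clients at $\pm1,\dots,\pm k/2$ on the line. Let
$$u_p(C)=\min\Bigl\{1,\sum_{c\in C}\varphi_p(|p-c|)\Bigr\},$$
where $\varphi_p(0)=1$, $\varphi_p(r)=3/(4k)$ for $0<r\le|p|$, and $\varphi_p(r)=0$ for $r>|p|$. These utilities are submodular. Putting one center at each client gives $\mathrm{opt}=k$. Putting all centers at the origin gives $3k/4$.

Now move $t\le k/6$ centers away from the origin. At most $t$ clients get a center at their own location, and each of them gains $1/4$. The other clients remain below the cap of $1$, and no center gives them more than before. Each moved center is lost to at least $k/2-t\ge k/3$ of them, namely those on the opposite side of the origin. This costs at least $1/4$ per moved center.

So no exchange of size at most $k/6$ improves $f$, although the solution has only $3/4$ of the optimal value. Lemma 2.6 fails here, because one near center makes all the far ones worthless.

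### 6.2. A recursive algorithm

We guess a separator of the optimal solution, together with a small sample of each side. The samples estimate how many optimal centers lie in each ball that crosses the separator. We require the two subproblems to supply these numbers, and use guards to make up for the sampling error.

To express such requirements, we enlarge the class of instances. A *term* is a family of concentric input balls, together with a non-decreasing function from their counts to $\mathbb R\cup\{-\infty\}$. An *instance* $I$ is a collection of terms, and $I(C)$ is the sum of their values on $C$. A *requirement* $|C\cap B|\ge\ell$ is a term with value $0$ if it holds, and $-\infty$ otherwise.

We use the following theorem of Vapnik and Chervonenkis [VC71]. For $\delta\in(0,1/2)$ and any nonempty multiset $Y$ in $\mathbb R^d$, there is a multiset $A$ of $O(\delta^{-2}\log(1/\delta))$ points of $Y$ such that, for every ball $B$,
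$$\left|\frac{|A\cap B|}{|A|}-\frac{|Y\cap B|}{|Y|}\right|\le\delta.$$
Such an $A$ is a *$\delta$-approximation* of $Y$.

Let $q=\lceil c_1\varepsilon^{-1}\log(2k)\rceil$, for a large enough constant $c_1$. Let $c_2\ge1$ be such that $|Q|\le c_2q^d$ in Lemma 2.7, and let $\delta=1/(5c_2q^{d+1})$.

The procedure $\mathrm{Solve}(I,s)$ is as follows. If $s\le1/\delta$, it returns the best multiset of $s$ sites, by exhaustive search. Otherwise, it enumerates all choices of:

- a pair $(D,Q)$ as in Lemma 2.7, specified by two sites and an integer;
- positive integers $s_1,s_2\le(1-\beta)s$ with $s_1+s_2\le(1+1/q)s$;
- nonempty multisets $A_1,A_2$ of $O(\delta^{-2}\log(1/\delta))$ sites.

Let $t=\lceil4\delta s\rceil$. For each choice, and for $j=1,2$, define
$$\ell_j(B)=\max\Bigl\{0,\Bigl\lceil s_j\frac{|A_j\cap B|}{|A_j|}-\delta s\Bigr\rceil\Bigr\}.$$
Call a ball of $I$ *frozen* if it contains a point of $Q$. Build two instances $I_1$ and $I_2$ as follows.

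1. In each term of $I$, replace the count of every frozen ball $B$ by the constant $\ell_1(B)+\ell_2(B)+t$.
2. Put the resulting term in $I_1$ if one of its remaining balls meets $D$, and in $I_2$ otherwise.
3. For every frozen ball $B$ and for $j=1,2$, add the requirement $|C\cap B|\ge\ell_j(B)$ to $I_j$.

The candidate solution for this choice is $\mathrm{Solve}(I_1,s_1)+\mathrm{Solve}(I_2,s_2)+tQ$. The procedure returns the candidate with the largest value in $I$.

**Lemma 6.1.** *For every multiset $X$ of $s$ sites, $I(\mathrm{Solve}(I,s))\ge I(X)$.*

*Proof.* We use induction on $s$, the case $s\le1/\delta$ being clear. For every choice, and all multisets $C_1,C_2$,
$$I(C_1+C_2+tQ)\ \ge\ I_1(C_1)+I_2(C_2).\tag{6.1}$$
Indeed, if the right side is finite, then all the new requirements hold. Every frozen ball $B$ then contains at least $\ell_1(B)+\ell_2(B)+t$ centers, and (6.1) follows from the monotonicity of each term.

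Apply Lemma 2.7 to $X$. Let $Y_j=X_j+X_0$ and $s_j=|Y_j|$, and let $A_j$ be a $\delta$-approximation of $Y_j$. This is one of the enumerated choices. For every ball $B$, it satisfies
$$|Y_j\cap B|-2\delta s\ \le\ \ell_j(B)\ \le\ |Y_j\cap B|.$$
So $Y_j$ meets the new requirements of $I_j$. Also, the constant substituted for a frozen ball $B$ is at least $|X\cap B|$.

Consider a term sent to $I_1$ in Step 2. Its largest remaining ball meets $D$ and avoids $Q$, so it avoids $X_2$. Hence all its remaining balls have the same counts in $Y_1$ as in $X$. For a term sent to $I_2$, the remaining balls avoid $D$, and thus $X_1$. So they have the same counts in $Y_2$ as in $X$.

It follows that $I_1(Y_1)+I_2(Y_2)\ge I(X)$. The induction hypothesis and (6.1) complete the proof. ∎

**The number of centers.** If $s>1/\delta$, then $t\le5\delta s$, and so $t|Q|\le s/q$. Hence $s_1+s_2+t|Q|\le(1+2/q)s$. The recursion starting at $s=k$ has depth $O(\log(2k))$. It therefore returns at most $(1+2/q)^{O(\log(2k))}k\le(1+\varepsilon)k$ centers, if $c_1$ is large enough.

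**Running time analysis.** A child instance has no more balls than its parent. Every call enumerates $N^{O(\delta^{-2}\log(1/\delta))}$ choices, and the depth is logarithmic. The total time is $N^{(\varepsilon^{-1}\log N)^{O(d)}}$.

### 6.3. The result

Run $\mathrm{Solve}$ on the input with $s=k$. If the utilities are submodular, use Lemma 2.2 to delete any extra centers, or add arbitrary centers if there are too few. This proves the following.

**Theorem 6.2.** *Fix $d$, and let $\varepsilon\in(0,1)$. Given any instance of joint $k$-service in $\mathbb R^d$, one can deterministically compute at most $(1+\varepsilon)k$ centers of value at least $\mathrm{opt}$, in $N^{(\varepsilon^{-1}\log N)^{O(d)}}$ time.*

*If the utilities are submodular, one can compute $k$ centers of value at least $(1-\varepsilon)\,\mathrm{opt}$ in the same time.*

## 7. Discussion

The nearest-center rule is not needed for an approximation scheme in low dimensions. However, we obtained polynomial time only under gross substitutes. We do not know whether all submodular utilities admit a PTAS, even pooled signals in the plane. Section 6.1 shows that such a scheme cannot be ordinary local search.

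The exchange size in Theorem 5.4 is at least exponential in $1/\varepsilon$, because the analysis looks through about $1/\varepsilon$ ranges of ranks to find a negligible one. It would be interesting to obtain a running time whose exponent is polynomial in $1/\varepsilon$, as in [BH20].

Finally, the guards use several centers at one location. For nearest-center service, repeated centers can simply be dropped. For other utilities they matter, and we leave open the case of planar graphs in which each site may be used only once.

## References

- **[AMPR26]** M. Alimi, T. Mömke, A. Popa, and M. Ruderer. NP-hardness and a PTAS for maximum interval multicover, with applications to dense subgraphs. arXiv:2611.04889, 2026.
- **[AST90]** N. Alon, P. Seymour, and R. Thomas. A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.*, 1990.
- **[AW13]** A. Adamaszek and A. Wiese. Approximation schemes for maximum weight independent set of rectangles. *FOCS*, 2013.
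- **[BCM26]** S. Bhore, T. M. Chan, and P. Manurangsi. Approximation algorithms for geometric maximum coverage. arXiv:2607.29160, 2026.
- **[BFF21]** S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. *STACS*, 2021.
- **[BH16]** V. Bhattiprolu and S. Har-Peled. Separating a Voronoi diagram via local search. *SoCG*, 2016.
- **[BH20]** A. Backurs and S. Har-Peled. Submodular clustering in low dimensions. *SWAT*, 2020. arXiv:2004.05494.
- **[CCH12]** C. Chekuri, K. L. Clarkson, and S. Har-Peled. On the set multicover problem in geometric settings. *ACM Trans. Algorithms*, 2012.
- **[CDRS18]** S. Chaplick, M. De, A. Ravsky, and J. Spoerhase. Approximation schemes for geometric coverage problems. *ESA*, 2018.
- **[Cha03]** T. M. Chan. Polynomial-time approximation schemes for packing and piercing fat objects. *J. Algorithms*, 2003.
- **[CKM19]** V. Cohen-Addad, P. N. Klein, and C. Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. *SIAM J. Comput.*, 2019.
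- **[Das83]** M. S. Daskin. A maximum expected covering location model: formulation, properties and heuristic solution. *Transportation Science*, 1983.
- **[Fei98]** U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.
- **[Fre87]** G. N. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM J. Comput.*, 1987.
- **[FW14]** Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.
- **[FY03]** S. Fujishige and Z. Yang. A note on Kelso and Crawford's gross substitutes condition. *Math. Oper. Res.*, 2003.
- **[HM05]** J. W. Hatfield and P. R. Milgrom. Matching with contracts. *Amer. Econ. Rev.*, 2005.
- **[HM85]** D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 1985.
- **[KC82]** A. S. Kelso and V. P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 1982.
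- **[Mur03]** K. Murota. *Discrete Convex Analysis*. SIAM, 2003.
- **[NWF78]** G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 1978.
- **[Pae17]** R. Paes Leme. Gross substitutability: an algorithmic survey. *Games Econ. Behav.*, 2017.
- **[RR22]** R. Raman and S. Ray. On the geometric set multicover problem. *Discrete Comput. Geom.*, 2022.
- **[SFL16]** P. Skowron, P. Faliszewski, and J. Lang. Finding a collective set of items: from proportional multirepresentation to group recommendation. *Artificial Intelligence*, 2016.
- **[VC71]** V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.

## Appendix A. Guarded divisions

### A.1. The separator

*Proof of Lemma 2.7.* Among the closed balls that are centered at a point of $X$ and contain at least $\beta s$ elements of $X$, take a smallest one, $B(o,r)$. Its radius is a distance between two points of $X$.

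If $r=0$, let $D=Q=\{o\}$. Let $X_1$ consist of $\lceil\beta s\rceil$ copies of $o$, let $X_0=\emptyset$, and let $X_2$ be the rest. Since $s\ge2$, all the claims hold.

Suppose $r>0$. A ball of radius $r/3$ that contains a point $x\in X$ lies inside $B(x,2r/3)$. By minimality, it holds fewer than $\beta s$ elements. The ball $B(o,2r)$ can be covered by $13^d$ balls of radius $r/3$, so it holds at most $s/2$ elements.

Let $r_j=r+jr/q$. For some $j\in\{0,\dots,q-1\}$, the ring $r_j<\|x-o\|\le r_{j+1}$ holds at most $s/q$ elements of $X$. Let $X_0$ consist of these elements. Let $D=B(o,r_j)$, let $X_1$ consist of the elements in $D$, and let $X_2$ be the rest. Then $|X_1|\ge\beta s$ and $|X_2|\ge s/2$.

Take the grid of side $r/(q\sqrt d)$ anchored at $o$, and let $Q$ be its $O(q^d)$ points in $B(o,3r)$. A ball containing a point $x\in D$ and a point of $X_2$ has diameter greater than $r/q$. Shrink it towards $x$ until its diameter is $r/q$. The smaller ball lies in $B(o,3r)$ and contains a grid point. ∎

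### A.2. Balancing a division

We use the reordering argument of [BH20].

**Lemma A.1.** *Suppose $L+O$ has an $R$-guarded division into at most $bk/s$ batches, each of size at most $s$, with at most $k/(2T)$ guards in total. By merging at most $\lceil8bT\rceil$ batches at a time, one obtains an $R$-guarded division with at most $k$ batches and total excess at most $k/T$.*

*Proof.* Merging batches, and adding up their guards, preserves Definition 2.8. Indeed, a union containing the home batch is a home batch. A union of foreign batches is foreign, because $\sum_i\min\{R,a_i\}\ge\min\{R,\sum_ia_i\}$ for $a_i\ge0$.

The imbalances $|O_i|-|L_i|$ lie in $[-s,s]$ and sum to zero. Order the batches by appending one of non-positive imbalance when the current sum is non-negative, and one of positive imbalance otherwise. All prefix sums then lie in $[-s,s]$.

Merge consecutive runs of $\lceil8bT\rceil$ batches, the last run possibly being shorter. If there is only one run, its imbalance is zero. Otherwise, there are at most $2(bk/s)/(8bT)=k/(4Ts)$ runs, each of imbalance at most $2s$. So the imbalances contribute at most $k/(2T)$ to the total excess, and so do the guards. ∎

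### A.3. Divisions in Euclidean space

*Proof of Theorem 2.9 in $\mathbb R^d$.* Let $W=L+O$ and $\theta=d/(d+1)$. Let $\lambda$ be a large enough constant multiple of $T^{d+1}$. If $2k\le\lambda R$, use a single batch with no guards. Assume otherwise.

**Construction.** We recursively split pairs $(V,Z)$ consisting of a batch and its guards, starting with $(W,\emptyset)$. The *size* of a pair is $x=(|V|+|Z|)/R$. If $x\le\lambda$, the pair is final.

Otherwise, apply Lemma 2.7 to $X=V+Z$ with $q=\lceil x^{1/(d+1)}\rceil$. Let
$$Y_1=X_1+X_0,\qquad Y_2=X_2,\qquad S=X_0+RQ.$$
Then $|S|\le aRx^\theta$ for a constant $a$. Let $V^j$ and $Z^j$ be the parts of $V$ and $Z$ that fall in $Y_j$. The two children of the pair are $(V^j,Z^j+S)$, for $j=1,2$.

**The division is guarded.** Fix a point $p$. The balls around $p$ that meet $Q$ contain at least $R$ elements of $S$. Those that avoid $Q$ are nested, and none of them meets both $X_1$ and $X_2$. So either they all avoid $X_1$, or they all avoid $X_2$. Since $X_0\subseteq S$, it follows that $S\succeq Y_j[R]$ for some $j$. We treat $j=2$, as the rest of the argument is symmetric.

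Call a pair *home* if $Z\succeq(W-V)[R]$, and *foreign* if $Z\succeq V[R]$. The root is home. The second child is foreign, since $S\succeq Y_2[R]\succeq V^2[R]$. For the first child, and any ball $B$ around $p$,
$$|(Z^1+S)\cap B|\ \ge\ |Z^1\cap B|+\min\{R,\,|Y_2\cap B|\}\ \ge\ \min\{R,\ |Z\cap B|+|V^2\cap B|\}.$$
So the first child is home if its parent is home, and foreign if its parent is foreign. By induction, one final pair is home and all the others are foreign.

**Counting guards.** The sizes $x_1,x_2$ of the children satisfy
$$\beta x\le x_j\le(1-\beta)x+ax^\theta,\qquad x\le x_1+x_2\le x+2ax^\theta.$$
For large $\lambda$ we have $x_j<x$, so the recursion terminates. By concavity, $x_1^\theta+x_2^\theta\ge(1+\kappa)x^\theta$, where $\kappa=\beta^\theta+(1-\beta)^\theta-1>0$. Hence a split does not increase the sum, over the current pairs, of
$$x-(2a/\kappa)\,x^\theta.$$
Initially this sum is at most $2k/R$. Every final pair has $x\ge\beta\lambda$, so by the choice of $\lambda$ it contributes at least $(1-\frac1{5T})x$.

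The final pairs therefore hold at most $2k/(1-\frac1{5T})\le2k+k/(2T)$ elements in total. At most $k/(2T)$ of these are guards, and there are at most $3k/(\beta\lambda R)$ final pairs.

Apply Lemma A.1 with $s=\lambda R$ and $b=3/\beta$. Each resulting batch, together with its guards, has $O(T\lambda R)=O(T^{d+2}R)$ elements. ∎

### A.4. Divisions in minor-free graphs

We use the following result ([Fre87, AST90], see also [CKM19]). Consider a graph on $\nu$ vertices that excludes a fixed minor, and let $2\le s\le\nu$. Its vertices can be covered by $O(\nu/s)$ *regions* $V_i$, each of at most $s$ vertices, so that every edge lies within some region. Moreover, $\sum_i|\partial V_i|=O(\nu/\sqrt s)$, where $\partial V_i$ is the set of vertices of $V_i$ that also lie in another region.

*Proof of Theorem 2.9 in graphs.* Let $W=L+O$, and let $s$ be a large enough constant multiple of $R^2T^2$. If $2k\le s$, use a single batch with no guards. Assume otherwise.

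As in [CKM19], assign every vertex to its nearest point of $W$, breaking ties by a fixed order. The resulting cells are connected. Contract them, and attach any repeated copies of a point of $W$ to that point as leaves. This gives a graph $H$ on the $2k$ elements of $W$, which still excludes a fixed clique minor.

The elements of $W$ in any ball $B(p,r)$ induce a connected subgraph of $H$. To see this, follow a shortest path from $p$ to such an element $w$. If a vertex $x$ on this path is assigned to $w'$, then
$$\mathrm{dist}(p,w')\le\mathrm{dist}(p,x)+\mathrm{dist}(x,w)\le r.$$
So the cells along the path connect $w$ to the element of $W$ to which $p$ is assigned, using only elements in the ball.

Cover $H$ by regions as above. Assign each element of $W$ to one region containing it, and let $W_i$ consist of the elements assigned to $V_i$. Let $Z_i$ consist of $R$ copies of each element of $\partial V_i$.

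An edge of $H$ with exactly one endpoint in $W_i$ has an endpoint in $\partial V_i$. By connectivity, a ball meeting both $W_i$ and $W-W_i$ thus contains at least $R$ elements of $Z_i$. Take the home of $p$ to be a batch containing an element of $W$ nearest to $p$. Any ball around $p$ that meets a foreign batch $W_i$ also meets the home batch $W_h$. It therefore contains $R$ elements of each of $Z_i$ and $Z_h$. So the division is $R$-guarded.

The total number of guards is $O(Rk/\sqrt s)\le k/(2T)$. Lemma A.1 merges $O(T)$ batches at a time. Each resulting batch, together with its guards, has $O(TRs)=O(T^3R^3)$ elements. ∎
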